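# Minimax Rates for Manifold Filter-Combine Networks Without a Bandlimit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited manifold filter-combine network of depth $L$ with normalized weights can be implemented on $n$ points of a $d$-dimensional manifold with error $\mathcal O(L(\log n/n)^{1/(d+4)})$, where the constant grows with the bandwidth. We determine how far this guarantee can be improved if it is to hold uniformly in the bandwidth. For $C^s$ densities with $s\ge2$, $A$-Lipschitz filters, and inputs of bounded Dirichlet energy, the minimax error on the sphere has order
$$\sqrt{AL}\;n^{-s/(4s+2d-2)}$$
whenever $L\ge2$ and $AL=\mathcal O(n^{(s-2)/(2s+d-1)})$. For $C^2$ densities and fixed $A$ and $L$, this is $n^{-1/(d+3)}$. The lower bound applies to every algorithm, even for a single-channel network whose input is a coordinate function. A plug-in method attains the upper bound on every known closed manifold.

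## 1 Introduction

Manifold neural networks alternate spectral filters of a manifold Laplacian with pointwise nonlinearities. Johnson et al. (2023) organized many such architectures into the class of *manifold filter-combine networks* (MFCNs) and analyzed their implementation on point clouds. When the weights are normalized, their Theorem 3 gives an error of order
$$(A+1)\,L\,(\log n/n)^{1/(d+4)},\tag{1}$$
where $L$ is the depth and $A$ bounds the Lipschitz constants of the filters. Earlier bounds were exponential in $L$.

The proof of (1) requires that, in every layer, either the filters or the signals they act on involve only the first $\kappa$ eigenfunctions. Its constant is at least linear in $\kappa$. This is a real restriction, since an activation creates high frequencies even from a bandlimited input. Johnson et al. point out that convergence results for other classes of filters and signals would extend their theory. We ask for the best guarantee that any method can offer when their normalization is kept and the bandlimit is dropped.

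### 1.1 Contributions

1. Theorem 1 is a lower bound for all algorithms. In the range stated in the abstract, it has order $\sqrt{AL}\,n^{-s/(4s+2d-2)}$. This is polynomially larger than the minimax error for a fixed eigenvalue, a fixed eigenfunction, or the density itself.
2. Theorem 2 applies the same construction to bandlimited filters. For $C^2$ densities and bounded inputs, constant accuracy requires $n\gtrsim(AL)^2\kappa^{1+3/d}$.
3. Theorem 3 matches Theorem 1 in that range, with no logarithmic loss. Compared with (1), it needs no bandlimit, has a larger exponent, and replaces $AL$ by $\sqrt{AL}$. It uses a plug-in method on a known manifold in place of a graph. Theorem 4 extends it to unknown smooth deformations of the manifold and to inputs observed only at the sample points.

### 1.2 Notation

Throughout, $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. Integrals and densities refer to the volume measure normalized to mass one. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the corresponding $L^2$ norm and inner product. Fix $s\ge2$ and $\beta\ge2$, and set
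$$\mathcal P=\Big\{\rho:\ \int\rho=1,\ \ \rho\ge1/\beta,\ \ \|\rho\|_{C^s}\le\beta\Big\},\qquad a=n^{-s/(2s+d-1)}.$$
The points $x_1,\dots,x_n$, with $n\ge2$, are independent with density $\rho\in\mathcal P$. We write $(P_nf)(i)=f(x_i)/\sqrt n$.

Constants in $\lesssim$, $\asymp$ and $\mathcal O$ may depend on $\mathcal M$, $s$ and $\beta$. They never depend on $n$, on $\rho$, or on the network.

### 1.3 Organization

Section 2 recalls the networks and discusses earlier work. Section 3 defines the risk and the plug-in method. Section 4 states the results, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Manifold Filter-Combine Networks

Consider the operator and energy
$$\mathcal L_\rho f=-\frac1{2\rho}\operatorname{div}(\rho^q\nabla f),\qquad\mathcal E_\rho(f)=\frac12\int\rho^q|\nabla f|^2 .$$
Up to a constant factor, $\mathcal L_\rho$ is the limit of $\epsilon$-graph Laplacians when $q=2$, and of nearest-neighbor graph Laplacians when $q=1-2/d$ (Calder and García Trillos 2022). Our results hold for both values. The operator is self-adjoint on $L^2(\rho)$, and the spectral theorem defines the filter $w(\mathcal L_\rho)$.

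An MFCN layer filters each channel, combines features, combines filters, applies an activation, and reshapes. Johnson et al. normalize each of the two combination steps so that its coefficients have absolute sum at most one. Composing the steps gives a network of the following form.

**Definition 1 (Normalized networks).** For $A\ge1$, the class $\mathcal N(A,L)$ consists of the networks of depth $L$ and arbitrary width, together with their inputs, such that:

- Each input channel satisfies $\|\nabla f_j^{(0)}\|\le1$.
- Each channel of layer $\ell+1$ has the form
$$\sigma\Big(\sum_r\theta_r\,w_r(\mathcal L_\rho)f^{(\ell)}_{j(r)}\Big),\qquad\sum_r|\theta_r|\le1.\tag{2}$$
- Each activation $\sigma$ is $1$-Lipschitz, and each filter $w_r:[0,\infty)\to[-1,1]$ is $A$-Lipschitz.

Filters and activations do not increase the seminorm $\mathcal E_\rho^{1/2}$. Hence the largest energy of a channel never increases with depth. Cai and Wang (2020) used the graph version of this fact to study oversmoothing. Here it takes the place of the bandlimit.

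### 2.2 Convergence of Neural Networks on Manifolds

Like Johnson et al., Levie et al. (2021) and Chew et al. (2023) prove convergence under bandlimit assumptions. Wang et al. (2023) allow other signals, but require filters that nearly identify close eigenvalues, and their bounds depend on this spectral grouping. Tengler et al. (2026) prove that the training of shallow networks is consistent under a growing frequency cutoff. None of these results limits what an arbitrary algorithm can achieve.

### 2.3 Minimax Spectral Estimation

The closest lower bounds concern a fixed eigenpair. For $C^2$ densities, García Trillos et al. (2025) obtain the minimax rate $n^{-2/(d+4)}$ in an $H^1$ loss. Chaubet and Divol (2025) study closely related operators on a known manifold. They obtain $n^{-4s/(4s+d)}+n^{-1/2}$ for eigenvalues and, for $d\ge3$, $n^{-(s+1)/(2s+d)}$ for eigenfunctions in $L^2$.

Both papers use plug-in estimators, as we do. Their guarantees involve a fixed spectral window and a spectral gap. In our problem the decisive eigenvalues grow like a power of $n$, and no gap is assumed.

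## 3 Implementation on Point Clouds

**Definition 2 (Minimax error).** Set
$$R_n(A,L)=\sup_{\mathcal N(A,L)}\ \inf_{\hat{\mathbf y}}\ \sup_{\rho\in\mathcal P}\Big(\mathbb E\,\|\hat{\mathbf y}-P_nf_1^{(L)}\|_2^2\Big)^{1/2}.$$
The infimum is over all measurable $\mathbb R^n$-valued functions of the sample. They may depend on $\mathcal M$, the network and the input, but not on $\rho$.

This is the loss used by Johnson et al., and their graph implementation is one admissible $\hat{\mathbf y}$.

It is equivalent to estimate $f=f_1^{(L)}$ in $L^2(\rho)$ from $n-1$ points. Given $\hat{\mathbf y}$, let $\hat f(x)$ be the average over $i$ of $\sqrt n\,\hat{\mathbf y}(i)$, computed with $x$ inserted in position $i$. Jensen's inequality gives
$$\mathbb E\|\hat f-f\|_{L^2(\rho)}^2\le\mathbb E\|\hat{\mathbf y}-P_nf\|_2^2.$$
Conversely, given an estimator $\hat f$, compute it without $x_i$ and set $\hat{\mathbf y}(i)=\hat f(x_i)/\sqrt n$. Then equality holds. The proofs therefore use the $L^2$ loss.

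To define our method, put $m=n^{1/(2s+d-1)}$, so that $a=m^{-s}$ and $a^2=m^{d-1}/n$. Partition $\mathcal M$ into finitely many Borel sets, each relatively compact in a chart $\varphi$. For $x$ in such a set, let
$$K(x,y)=m^d\eta\big(m(\varphi(y)-\varphi(x))\big)/\omega(y).$$
Here $\omega$ is the volume density in the chart, and $\eta\in C_c^\infty(\mathbb R^d)$ has integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. For large $n$,
$$|K(x,y)|\lesssim m^d\,\mathbf 1\{\operatorname{dist}(x,y)\le C/m\},\qquad\Big|\int K(x,y)\rho(y)\,dy-\rho(x)\Big|\lesssim a.\tag{3}$$

**Definition 3 (Plug-in implementation).** Let $\hat\rho$ be $\frac1n\sum_iK(\cdot,x_i)$, clipped to $[1/(2\beta),2\beta]$. For $n$ below a fixed constant, let $\hat\rho=1$. The plug-in implementation runs the network with $\mathcal L_{\hat\rho}$, the operator on $L^2(\hat\rho)$ defined by the form $\mathcal E_{\hat\rho}$.

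The scale $1/m$ is smaller than the optimal scale for estimating $\rho$. It does not depend on the network.

## 4 Convergence Analysis

Three observations explain the rate informally.

1. A signal of bounded energy can have amplitude $1/k$ at eigenvalue $k^2$.
2. A perturbation of $\rho$ of size $t$ can move that eigenvalue by $tk^2$. A cascade of $L$ filters detects the move once $ALtk^2\approx1$. The resulting error is $1/k\approx\sqrt{ALt}$.
3. High-frequency waves respond mainly to averages of $\rho$ along geodesics. The relevant uncertainty $t$ is therefore the nonparametric rate in dimension $d-1$, which is $a$.

The next lemma is the rigorous form of the third observation, and both bounds use it. For eigenfunctions of smooth metrics, the bound on $\int_{B(x,r)}u^2$ appears in Sogge (2016), who also shows that zonal harmonics saturate it. Appendix A proves the version we need by the Morawetz multiplier method (compare Perthame and Vega 1999).

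**Lemma 1.** *Let $\mathcal L=-\rho^{-1}\operatorname{div}(\gamma\nabla\,\cdot)$, where the function $\rho$ and the symmetric tensor $\gamma$ are Lipschitz and uniformly positive. For all $u\in H^2(\mathcal M)$, $k\ge1$, $x\in\mathcal M$ and $r>0$,*
$$\int_{B(x,r)}\big(|\nabla u|^2+k^2u^2\big)\le Cr\,N_k(u)^2,\qquad N_k(u)^2:=k^2\|u\|^2+\|(\mathcal L-k^2)u\|^2 .$$
*The constant depends only on $\mathcal M$ and on the Lipschitz norms and lower bounds of $\rho$ and $\gamma$.*

### 4.1 Lower Bounds

The following two theorems are proved in Appendix B.

**Theorem 1.** *Let $\mathcal M=\mathbb S^d$. For all $n\ge2$, $A\ge1$ and $L\ge2$,*
$$R_n(A,L)\gtrsim\min\Big\{\sqrt{AL}\;n^{-\frac s{4s+2d-2}},\ \Big(\frac{A^2L^2}n\Big)^{\frac1{d+3}},\ 1\Big\}.$$
*The bound holds for a network with one channel whose input is a coordinate function.*

The hard network depends on $n$, as is usual for minimax bounds. Its first activation creates a high frequency, and all later filters are bandlimited. The construction therefore also applies under the hypotheses of Johnson et al.

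**Theorem 2.** *There are $c,\kappa_0>0$ with the following property. Let $A,L\ge1$ and $\kappa\ge\kappa_0$ satisfy $AL\ge\kappa^{(s-2)/d}$, and suppose that*
$$n\le c\,(AL)^2\kappa^{1+3/d}.$$
*Then there are a finite set of densities in $\mathcal P$ on $\mathbb S^d$, a smooth input with $|f|\le1$, and a depth-$L$ network with layers as in Definition 1, such that:*

- *all filters are $\kappa$-bandlimited for each of these densities;*
- *every implementation has root mean square error at least $c$ for one of them.*

### 4.2 Matching Upper Bounds

**Theorem 3.** *Let $\mathcal M$ be arbitrary, and suppose that $ALa\le1$. For every member of $\mathcal N(A,L)$ and every $\rho\in\mathcal P$, each output channel of the plug-in implementation satisfies*
$$\big(\mathbb E\|\hat f_j^{(L)}-f_j^{(L)}\|^2\big)^{1/2}\lesssim\sqrt{AL}\;n^{-\frac s{4s+2d-2}}.$$
*The same bound holds for $R_n(A,L)$.*

The proof is in Appendix C. In Theorem 1, the ratio of the second term to the first is $(m^{s-2}/AL)^{(d-1)/(2d+6)}$. Hence, on $\mathbb S^d$ and for large $n$,
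$$R_n(A,L)\asymp\sqrt{AL}\;n^{-\frac s{4s+2d-2}}\qquad\text{if }L\ge2\text{ and }AL=\mathcal O\big(n^{\frac{s-2}{2s+d-1}}\big).\tag{4}$$

**Remark 1.** The exponent in (4) is $1/(d+3)$ at $s=2$ and increases to $1/4$ as $s\to\infty$. Johnson et al. assume $\rho\in C^{2,\nu}$, so $s=2+\nu$. In their class, (4) covers depths growing like a power of $n$, and the factor $\sqrt L$ is sharp throughout that range.

Exact knowledge of the manifold and the input can be traded for smoothness, as Appendix D shows.

**Theorem 4.** *Let $\mathcal M\subset\mathbb R^D$ be known, and fix an integer $s'\ge\max\{s+1,d/2+2\}$. Suppose that the data lie on $\mathcal M_\zeta=\{x+\zeta(x):x\in\mathcal M\}$, where $\zeta$ is an unknown normal field with $|\zeta|\le\frac12\operatorname{reach}(\mathcal M)$ and $\|\zeta\|_{C^{s'}}\le\beta$. Suppose that, after pulling back to $\mathcal M$, the density is at least $1/\beta$ and has $C^s$ norm at most $\beta$, and each input channel has $C^{s'}$ norm at most $\beta$.*

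*If $ALa\le1$, then the network on $\mathcal M_\zeta$ can be implemented from the sample points and the input values at those points with the error bound of Theorem 3. The constant also depends on $s'$.*

## 5 Conclusions

Under the normalization of Johnson et al., the bandlimit can be removed and the dependence on depth reduced to a square root. The exponent $1/(d+4)$ can be raised to $s/(4s+2d-2)$, and no larger exponent holds uniformly in the bandwidth.

Three questions remain open. Our two bounds differ when $AL\gg n^{(s-2)/(2s+d-1)}$. We do not know whether a graph Laplacian attains (4). Finally, the lower bound uses the eigenvalue multiplicities of the sphere, so particular manifolds may allow faster rates.

## Appendix A: The Proof of Lemma 1

Write $N=N_k(u)$. Pairing $(\mathcal L-k^2)u$ with $\rho u$ gives $\|\nabla u\|\lesssim N$, so only small $r$ needs attention.

Take a chart centered at $x$, multiply $u$ by a fixed cutoff, and make a linear change of variables. This gives a compactly supported $u\in H^2(\mathbb R^d)$ with
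$$-\operatorname{div}(G\nabla u)-k^2pu=F,\qquad\int e+\int F^2\lesssim N^2,\qquad e:=|\nabla u|^2+k^2u^2.$$
The coefficients $G$ and $p$ are bounded, Lipschitz and uniformly positive on $\mathbb R^d$, with $G(0)=I$ and $p(0)=1$.

Let $R=K_0/k$, where the constant $K_0\ge1$ is chosen below. Put
$$S=\sup_{r\ge R}\frac1r\int_{|y|<r}e<\infty,\qquad\mathcal D=G\nabla u\cdot\nabla u-k^2pu^2.$$

**Radii $r\ge R$.** Set $\langle y\rangle=(r^2+|y|^2)^{1/2}$, and suppose that $|h|\lesssim\langle y\rangle^{-1}$ and $|\nabla h|\lesssim\langle y\rangle^{-2}$. Testing the equation with $hu$ and summing over dyadic annuli gives
$$\Big|\int h\mathcal D\Big|\lesssim\frac{\|F\|\|u\|}r+\frac1k\int\frac e{\langle y\rangle^2}\lesssim N^2+\frac S{K_0}.\tag{5}$$

Next test with $X\cdot\nabla u$, where $X=y/\langle y\rangle$. Since $|X|\le1$ and the coefficients are Lipschitz, integration by parts gives
$$\int G\nabla u\cdot(DX)\nabla u=\frac12\int(\operatorname{div}X)\,\mathcal D+\mathcal O(N^2).$$
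We have $DX\ge h_rI$ with $h_r=r^2\langle y\rangle^{-3}$, and $|G-I|\,|DX|\lesssim1$. Applying (5) with $h=\operatorname{div}X$ therefore yields
$$\int h_r|\nabla u|^2\lesssim N^2+S/K_0.$$
Applying (5) with $h=h_r$ gives the same bound for $k^2\int h_ru^2$. Since $h_r\ge1/(3r)$ on $|y|<r$, we obtain $S\le C(N^2+S/K_0)$, with $C$ independent of $K_0$. Taking $K_0\ge2C$ proves $S\lesssim N^2$.

**Radii $r<R$.** Let $g=(\nabla u,ku)$. The interior $H^2$ estimate at scale $R\asymp1/k$ gives
$$\int_{|y|<2R}\big(|g|^2+R^2|\nabla g|^2\big)\lesssim\int_{|y|<4R}e+R^2\int F^2\lesssim RN^2.$$
On each segment $\{|y_1|<R\}$ with $|(y_2,\dots,y_d)|<r$, the one-dimensional Sobolev inequality gives
$$\sup|g|^2\lesssim R^{-1}\int\big(|g|^2+R^2|\partial_1g|^2\big)\,dy_1.$$
Integrating over the remaining variables and over $|y_1|<r$ gives $\int_{|y|<r}e\lesssim rN^2$. ∎

## Appendix B: The Proofs of Theorems 1 and 2

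We construct $\exp(cm^{d-1})$ densities that are hard to distinguish but act differently on one spherical harmonic. In this appendix, $m$ is a free integer parameter.

Let $E_j$ be the space of spherical harmonics of degree $j$ on $\mathbb S^d$. It is the eigenspace of $\mathcal L_1=-\Delta/2$ with eigenvalue $\mu_j=j(j+d-1)/2$. Fix a large $k$, and let $\Pi$ be the orthogonal projection onto $E_k$. Let $\vartheta$ be the angle from the pole $e_1$, and let $Z=\Pi(e_1,\cdot)/\sqrt{\dim E_k}$ be the zonal harmonic of norm one.

We have $|Z|\lesssim k^{(d-1)/2}$. For $1/k\le\vartheta\le\pi-1/k$, Theorem 8.21.13 of Szegő (1975) gives
$$Z=c_k(\sin\vartheta)^{-\frac{d-1}2}\Big[\cos\Phi_k(\vartheta)+\mathcal O\Big(\frac1{k\sin\vartheta}\Big)\Big],\tag{6}$$
where $c_k\asymp1$ and $\Phi_k(\vartheta)=(k+\frac{d-1}2)\vartheta-\frac{(d-1)\pi}4$. Integrating against $\sin^{d-1}\vartheta\,d\vartheta$ gives, with $p=2+1/d$,
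$$\|Z\|_{L^p}\lesssim1,\qquad\int_{\vartheta\le r}Z^2\gtrsim r\quad\text{for }C/k\le r\le1.\tag{7}$$

Let $\Psi_m$ be the set of spherical polynomials $\psi$ of degree at most $dm$ with $\int\psi=0$ and $|\psi|\le1$. Bernstein's inequality gives $\|\nabla\psi\|_{L^\infty}\lesssim m$ and $\|\psi\|_{C^s}\lesssim m^s$ on $\Psi_m$. For this and the other standard facts on spherical harmonics used below, see Dai and Xu (2013).

**Lemma 2.** *There are $c_0,\epsilon_0,m_0>0$ such that, if $m_0\le m\le\epsilon_0k$, then there are $\psi_1,\dots,\psi_M\in\Psi_m$ with*
$$\log M\ge c_0m^{d-1},\qquad\|\Pi((\psi_i-\psi_j)Z)\|\ge c_0\quad(i\ne j).$$

*Proof.* The set $\mathcal K=\{\Pi(\psi Z):\psi\in\Psi_m\}$ lies in the unit ball of $E_k$. We bound its dimension from above and its Gaussian width from below.

*Dimension.* The space $E_k$ has an orthonormal basis of functions $R_{k,j}(\vartheta)Y_j(\omega)$, where $Y_j$ runs over a basis of harmonics of degree $j\le k$ on $\mathbb S^{d-1}$. For fixed $\vartheta$, the function $\psi Z$ is a polynomial of degree at most $dm$ in $\omega$. It is thus orthogonal to the basis functions with $j>dm$. Hence $\mathcal K$ spans a space of dimension $\mathcal O(m^{d-1})$.

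*Width.* Let $J_x(y)=J(x,y)$ be the Jackson kernel, proportional to $(\sin(m\alpha/2)/\sin(\alpha/2))^{2d}$ with $\alpha=\operatorname{dist}(x,y)$, and normalized by $\int J_x=1$. It is a polynomial in $x\cdot y$ of degree less than $dm$. It satisfies
$$0\le J\lesssim m^d(1+m\alpha)^{-2d},\qquad J\gtrsim m^d\ \text{ for }\alpha\le1/m.$$
Write $\mathsf Sg(x)=\int J_xg$ and $\varsigma(x)=\|\Pi(J_xZ)\|$.

For a unit vector $Y\in E_k$, Lemma 1 gives $\int_{B(x,r)}Y^2\lesssim r$. Summing over annuli gives $\int J_xY^2\lesssim m^{d-1}$. By Cauchy–Schwarz, $\varsigma^2\lesssim m^{d-1}\mathsf S(Z^2)$. Since $\mathsf S$ is a contraction on $L^{p/2}$, (7) yields
$$\|\varsigma\|_{L^p}\lesssim m^{(d-1)/2}.\tag{8}$$

Let $J_2\ge0$ be the kernel of $\mathsf S^2$. It is $\gtrsim m^d$ at distances up to $1/(2m)$. We have
$$\int\varsigma^2=\iint J_2(y,y')\,\Pi(y,y')\,Z(y)Z(y')\,dy\,dy'.$$
By the Funk–Hecke formula, the rotation-invariant kernel $J_2(y,y')\Pi(y,y')$ acts on $E_k$ as a scalar. Computing that scalar from the trace and using (7) gives
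$$\int\varsigma^2=\frac1{\dim E_k}\iint J_2(y,y')\,\Pi(y,y')^2=\int J_2(e_1,y)Z(y)^2\,dy\gtrsim m^{d-1}.$$
Interpolating $L^2$ between $L^1$ and $L^p$ and using (8), we get $\int\varsigma\gtrsim m^{(d-1)/2}$.

Now let $Y$ be a standard Gaussian vector in $E_k$. Put $\phi=\operatorname{sign}\mathsf S(ZY)$ and $\psi=\frac12(\mathsf S\phi-\int\phi)$. Then $\psi\in\Psi_m$, and
$$2\langle\Pi(\psi Z),Y\rangle\ge\|\mathsf S(ZY)\|_{L^1}-|\langle Z,Y\rangle|.$$
The variable $\mathsf S(ZY)(x)$ is a centered Gaussian with variance $\varsigma(x)^2$. For $m_0$ large, it follows that
$$\mathbb E\sup_{z\in\mathcal K}\langle z,Y\rangle\ge c\,m^{(d-1)/2}.$$

*Packing.* A maximal $c_0$-separated subset of $\mathcal K$, of size $M$, is a $c_0$-net. The last expectation is therefore at most $\sqrt{2\log M}+Cc_0m^{(d-1)/2}$. Choosing $c_0$ small proves the lemma. ∎

The next lemma is a first-order expansion for an eigenvalue cluster, in the spirit of Weinstein (1977).

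**Lemma 3.** *Let $\rho=1+t\psi$, where $\psi\in\Psi_m$, $0<t\le1/\mu_k$, and $k$ is large. Exactly $\dim E_k$ eigenvalues of $\mathcal L_\rho$ lie within $k/2$ of $\mu_k$, and they lie within $\mathcal O(tk^2)$ of it. Their spectral projection $P$ satisfies, in $L^2$ operator norm,*
$$P=\Pi+\mathcal O(tk),\qquad(\mathcal L_\rho-\mu_k)P=t(q-1)\mu_k\,\Pi\psi\Pi+\mathcal O(tkm).$$

*Proof.* By the min–max principle, each eigenvalue changes by a factor $1+\mathcal O(t)$. Since $|\mu_{k\pm1}-\mu_k|\ge k$, the first assertion follows. Define
$$B_\rho(u,\phi)=\frac12\int\rho^q\nabla u\cdot\nabla\phi-\mu_k\int\rho u\phi,\qquad|\phi|_k^2=\mathcal E_1(\phi)+k^2\|\phi\|^2.$$
Then $|(B_\rho-B_1)(u,\phi)|\lesssim t|u|_k|\phi|_k$.

Let $u\in\operatorname{Ran}P$ have norm one, and put $u^\perp=u-\Pi u$. We have $|u|_k\lesssim k$ and $|B_\rho(u,\phi)|\lesssim tk^2\|\phi\|$. Hence
$$|B_1(u,\phi)|\lesssim tk\,|\phi|_k.\tag{9}$$
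Take $\phi=\operatorname{sign}(\mathcal L_1-\mu_k)u^\perp$. Since $|\mu_j-\mu_k|\gtrsim(\mu_j+k^2)/k$ for $j\ne k$, we obtain
$$|u^\perp|_k\lesssim tk^2,\qquad\|u^\perp\|\lesssim tk.$$
The spaces $\operatorname{Ran}P$ and $E_k$ have equal dimension, so their orthogonal projections differ by $\mathcal O(tk)$. Passing to the inner product of $L^2(\rho)$ changes an orthogonal projection by $\mathcal O(t)$. Thus $P=\Pi+\mathcal O(tk)$.

For unit vectors $u,u'\in\operatorname{Ran}P$, (9) gives $B_1(u,u')=B_1(u,u'^\perp)=\mathcal O(t^2k^3)$. With $Y=\Pi u$ and $Y'=\Pi u'$, it follows that
$$B_\rho(u,u')=t\int\psi\Big(\frac q2\nabla Y\cdot\nabla Y'-\mu_kYY'\Big)+\mathcal O(t^2k^3).$$
Integration by parts gives $\frac12\int\psi\nabla Y\cdot\nabla Y'=\mu_k\int\psi YY'+\mathcal O(km)$. Since $t^2k^3\lesssim tk$,
$$B_\rho(u,u')=t(q-1)\mu_k\int\psi YY'+\mathcal O(tkm).$$
For arbitrary unit vectors $v,v'$, apply this to $B_\rho(Pv,Pv')=\langle(\mathcal L_\rho-\mu_k)Pv,v'\rangle_{L^2(\rho)}$. Replacing $\Pi P$ by $\Pi$ costs $\mathcal O(t^2k^3)$, and removing the weight $\rho$ costs $\mathcal O(t^2k^2)$. ∎

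**The network.** Put $T=AL$, and take the input $f=\cos\vartheta$, the first coordinate. Fix a smooth nonzero $\chi\ge0$ supported in $[\pi/3,2\pi/3]$. The first layer uses the filter $w\equiv1$ and the activation defined by
$$\sigma(\cos\vartheta)=k^{-1}\chi(\vartheta)\cos\Phi_k(\vartheta),$$
extended by zero. After scaling $\chi$ by a small constant, $\sigma$ is $1$-Lipschitz and $|\sigma|\le1/k$. The output $v=\sigma(f)$ is zonal and does not depend on $\rho$. By (6),
$$\Pi v=\langle v,Z\rangle Z,\qquad\langle v,Z\rangle\asymp1/k.\tag{10}$$
The other $L-1$ layers use the identity activation and the filter
$$w(\lambda)=\big(1-A|\lambda-\mu_k-1/T|\big)_+.$$
This network belongs to $\mathcal N(A,L)$. Its output is $W(\mathcal L_\rho)v$, where $W=w^{L-1}$.

**Lemma 4.** *There are $\epsilon>0$ and an integer $m_0$ such that, if*
$$m_0\le m\le\epsilon k,\qquad m^s\le Tk^2,\qquad n\le T^2k^4m^{d-1},\tag{11}$$
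*then every estimator of this output has root mean square error $\gtrsim1/k$ for some $\rho\in\mathcal P$.*

*Proof.* Set $t=\epsilon/(T\mu_k)$ and $\rho_i=1+t\psi_i$, with $\psi_i$ from Lemma 2. Since $t\|\psi_i\|_{C^s}\lesssim\epsilon$, these densities lie in $\mathcal P$ when $\epsilon$ is small.

For $|\lambda-\mu_k|\le1/(2T)$ we have $W(\lambda)=(1-1/L+A(\lambda-\mu_k))^{L-1}$. Hence
$$W_0:=W(\mu_k)\in[1/e,1],\qquad W'(\mu_k)=TW_0,$$
and $|W''|\le T^2$ on this interval. The cluster in Lemma 3 lies within $\mathcal O(\epsilon/T)$ of $\mu_k$, and $W$ vanishes at all other eigenvalues. Taylor's theorem and Lemma 3 give
$$W(\mathcal L_{\rho_i})=W_0\Pi+\epsilon W_0(q-1)\,\Pi\psi_i\Pi+\mathcal O(\epsilon^2),$$
because $tk\le Ttkm\lesssim\epsilon m/k\le\epsilon^2$.

Since $q\ne1$, Lemma 2 and (10) show that the outputs for distinct $i$ are at distance at least $(c\epsilon-C\epsilon^2)/k$. On the other hand,
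$$\operatorname{KL}(\rho_i^{\otimes n}\,\|\,1)\le nt^2\lesssim\epsilon^2m^{d-1}.$$
Fix $\epsilon$ so small that the distances are $\gtrsim1/k$ and the divergences are at most $\frac14\log M$. Enlarge $m_0$ so that $M\ge16$.

By Fano's inequality (Tsybakov 2009, Chapter 2), any rule for identifying $i$ from at most $n$ points errs with average probability at least
$$1-\frac{\frac14\log M+\log2}{\log M}\ge\frac12.$$
Apply this to the rule that selects the output nearest to a given estimator. Whenever the rule errs, the estimator's error is at least half the separation. ∎

*Proof of Theorem 1.* Let $r=\min\{\sqrt{Ta},(T^2/n)^{1/(d+3)},1\}$ and $m_1=\min\{a^{-1/s},1/r\}$. Take $m=m_0\lceil m_1\rceil$ and $k=\lceil C_0/r\rceil$. Since $m_1\le1/r$ and $m_1^s\le1/a\le T/r^2$, the first two conditions of (11) hold for a large constant $C_0$.

For the third, it suffices that $T^2r^{-4}m_1^{d-1}\ge n$. If $m_1=a^{-1/s}$, the left side is at least $a^{-2-(d-1)/s}=n$. If $m_1=1/r$, it equals $T^2r^{-d-3}\ge n$. Lemma 4 now gives an error $\gtrsim1/k\gtrsim r$. ∎

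*Proof of Theorem 2.* Let $k$ be the largest integer with $\sum_{j\le k}\dim E_j\le\kappa$, so that $k\asymp\kappa^{1/d}$. Use the network above with depth $L+1$, and take $m=\lfloor\epsilon'k\rfloor$ for a small constant $\epsilon'$. The hypotheses imply (11) when $\kappa_0$ is large and $c$ is small.

Delete the first layer and use the input $kv$. The remaining layers are linear, so the lower bound of Lemma 4 is multiplied by $k$. For each $\rho_i$, their filters vanish at all eigenvalues of index greater than $\kappa$. ∎

## Appendix C: The Proof of Theorem 3

We prove a slightly more general statement, which Appendix D also uses.

Let $\Gamma$ be a deterministic symmetric tensor with bounded Lipschitz norm, and let $\hat\Gamma$ be a random measurable symmetric tensor. Assume that the eigenvalues of both are $\asymp1$, and that $\|\hat\Gamma-\Gamma\|_{L^\infty}\lesssim a$ outside an event of probability $\mathcal O(1/n)$. Set
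$$\gamma=\tfrac12\rho^q\Gamma,\qquad\mathcal E(u)=\int\gamma\nabla u\cdot\nabla u,\qquad\mathcal L=-\rho^{-1}\operatorname{div}(\gamma\nabla\,\cdot).$$
Define $\hat\gamma$, $\hat{\mathcal E}$ and $\hat{\mathcal L}$ in the same way from $\hat\rho$ and $\hat\Gamma$.

**Theorem 5.** *Let $ALa\le2$. Run a network with layers as in Definition 1 using $\mathcal L$ and deterministic inputs $f_j^{(0)}$. Run it again using $\hat{\mathcal L}$ and random inputs $\hat f_j^{(0)}$. If $\|\nabla f_j^{(0)}\|+\|\nabla\hat f_j^{(0)}\|\lesssim1$ and $\mathbb E\|\hat f_j^{(0)}-f_j^{(0)}\|^2\lesssim a$ for all $j$, then*
$$\max_j\mathbb E\|\hat f_j^{(L)}-f_j^{(L)}\|^2\lesssim ALa.$$

Theorem 3 is the case $\Gamma=\hat\Gamma=I$ with exact inputs. The slack in $ALa\le2$ allows us to use $n-1$ points, as Section 3 requires.

In this appendix, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\hat\rho)$, whose norm is uniformly equivalent to the usual one. The norm $N_k$ of Lemma 1 keeps its original, deterministic meaning. We also write
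$$\|u\|_\pm=\|(1+\hat{\mathcal L})^{\pm1/2}u\|,\qquad\|v\|_*=\|(1+\mathcal L)^{1/2}v\|_{L^2(\rho)}.$$
Both $\|\cdot\|_+$ and $\|\cdot\|_*$ are uniformly equivalent to the $H^1$ norm. The spectral projections of $\hat{\mathcal L}$ and $\mathcal L$ onto an interval $I$ are denoted $\hat\Pi_I$ and $\Pi_I$.

### C.1 The Noise on One Spectral Cluster

Let $b=a^{2/3}$ and $\xi=\frac1n\sum_i\big(K(\cdot,x_i)-\mathbb EK(\cdot,x_i)\big)$. Bernstein's inequality gives
$$\mathbb P(|\xi(x)|>b/2)\le2\exp(-cnb^2/m^d)\le2\exp(-cm^{1/3}).$$
On each set of the partition, $\xi$ is $\mathcal O(m^{d+1})$-Lipschitz. A union bound over a net of polynomial size gives $\|\xi\|_{L^\infty}\le b$ with probability $1-\mathcal O(1/n)$.

By (3) and $b^2\le a$, there is therefore an event $\Omega$, with $\mathbb P(\Omega^c)\lesssim1/n\le a^2$, on which
$$|\xi|\le b,\qquad\hat\rho-\rho=\xi+\mathcal O(a),\qquad\hat\gamma-\gamma=q\rho^{-1}\xi\gamma+\mathcal O(a)\tag{12}$$
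hold uniformly. For $n$ below a fixed constant, take $\Omega=\emptyset$. Write $[\![X]\!]=(\mathbb E\,\mathbf 1_\Omega X^2)^{1/2}$, and define
$$V(u,v)=\int(\hat\gamma-\gamma)\nabla u\cdot\nabla v-\int(\hat\rho-\rho)\,u\,\mathcal Lv.$$
For $u\in\operatorname{Dom}\hat{\mathcal L}$ and $v\in\operatorname{Dom}\mathcal L=H^2$, we have
$$\langle\hat{\mathcal L}u,v\rangle-\langle u,\mathcal Lv\rangle=V(u,v).\tag{13}$$

**Lemma 5.** *Let $1\le k\le2/b$, and let $v\in H^2$ be deterministic. Let $\mathcal U_k$ be the set of $u\in\operatorname{Ran}\hat\Pi_{[(k-1)^2,k^2)}$ with $\|u\|_+\le1$. Then*
$$\Big[\!\!\Big[\sup_{u\in\mathcal U_k}V(u,v)\Big]\!\!\Big]\lesssim aM_v,\qquad M_v^2:=\int\big(|\nabla v|^2+k^{-2}|\mathcal Lv|^2\big).$$

*Proof.* The set $\mathcal U_k$ depends on the noise, so we first approximate it by a deterministic set. Work on $\Omega$, and let $u\in\mathcal U_k$. Then $k\|u\|\lesssim1$ and $\|(\hat{\mathcal L}-k^2)u\|\lesssim1$. Define $u_1\in H^1$ by requiring, for all $\phi\in H^1$,
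$$\int\gamma\nabla u_1\cdot\nabla\phi+k^2\int\rho u_1\phi=\int(\gamma-\hat\gamma)\nabla u\cdot\nabla\phi-k^2\int(\rho-\hat\rho)u\phi.$$
Taking $\phi=u_1$ gives $\|\nabla u_1\|+k\|u_1\|\lesssim b$. The function $u_0=u-u_1$ satisfies, weakly,
$$(\mathcal L-k^2)u_0=(\hat\rho/\rho)(\hat{\mathcal L}-k^2)u+2k^2u_1.$$
Hence $u_0\in H^2$ and $N_k(u_0)\lesssim1+kb\lesssim1$.

We have $|V(u_1,v)|\lesssim b^2M_v\le aM_v$. By (12),
$$V(u,v)=\frac1n\sum_i(\ell_{x_i}-\mathbb E\ell_{x_i})(u_0)+\mathcal O(aM_v),$$
where $\ell_y$ is the linear functional
$$\ell_y(\phi)=\int K(x,y)\big(q\rho^{-1}\gamma\nabla\phi\cdot\nabla v-\phi\,\mathcal Lv\big)(x)\,dx.$$
Regard $\ell_y$ as an element of the dual of the deterministic Hilbert space $(H^2,N_k)$. By (3), Cauchy–Schwarz and Lemma 1, its squared norm is at most
$$Cm^{2d-1}\int_{B(y,C/m)}\big(|\nabla v|^2+k^{-2}|\mathcal Lv|^2\big).$$
For $y$ drawn from $\rho$, this has mean $\lesssim m^{d-1}M_v^2$. By independence, the centered average of the $\ell_{x_i}$ has expected squared norm $\lesssim m^{d-1}M_v^2/n=a^2M_v^2$. ∎

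### C.2 The Error of One Filter

Consider the dyadic intervals $[j\tau,(j+1)\tau)$, with $j\ge0$ and $\tau\in2^{\mathbb Z}$. Two intervals of equal length are *neighbors* if they are equal or adjacent. They form a *Whitney pair* if they are not neighbors but their parents are.

The products $I\times J$ of Whitney pairs partition $[0,\infty)^2$ minus the diagonal. Each interval has at most three partners. A pair of length $\tau$ is separated by at least $\tau$ and lies in an interval of length $4\tau$.

The next proof adapts the $\sin\Theta$ argument of Davis and Kahan (1970) to a mean square bound for a single vector.

**Lemma 6.** *For a Whitney pair $(I,J)$ of length $\tau$ and a deterministic $v\in\operatorname{Ran}\Pi_J$,*
$$[\![\,\|\hat\Pi_Iv\|_-]\!]\lesssim a\max\{\tau^{-1},\tau^{-1/4}\}\,\|v\|_*.$$

*Proof.* Let $\Theta$ and $\Theta'$ be the smallest constants such that, for all such $v$,
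$$[\![\,\|\hat\Pi_Iv\|_-]\!]\le\Theta\|v\|_*,\qquad[\![\,\sup_uV(u,v)]\!]\le\Theta'\|v\|_*.$$
The supremum is over $u\in\operatorname{Ran}\hat\Pi_I$ with $\|u\|_+\le1$. Both constants are finite.

Let $y_0$ be the midpoint of $J$, and put $u'=(\hat{\mathcal L}-y_0)^{-1}u\in\operatorname{Ran}\hat\Pi_I$. Then $\|u'\|_+\le2/(3\tau)$, and (13) gives
$$\langle u,v\rangle=V(u',v)+\langle u',(\mathcal L-y_0)v\rangle.$$
The vector $(\mathcal L-y_0)v$ is deterministic, lies in $\operatorname{Ran}\Pi_J$, and has $*$-norm at most $\frac\tau2\|v\|_*$. Thus $\Theta\le\frac2{3\tau}\Theta'+\frac13\Theta$, so $\Theta\le\Theta'/\tau$. Put $\Lambda=\sup(I\cup J)$.

*Case 1: $\Lambda\le b^{-2}$.* The interval $I$ meets $[(k-1)^2,k^2)$ for at most $2+\sqrt\tau$ integers $k$. Each has $k\le2/b$ and $\sup J\le k^2+4\tau$, so $M_v\lesssim(1+\tau)^{1/2}\|v\|_*$. Summing the squares of the bounds in Lemma 5 gives $\Theta'\lesssim a(1+\tau)^{3/4}$, which suffices.

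*Case 2: $\Lambda>b^{-2}$ and $\tau\le\Lambda/8$.* Both intervals lie in $[\Lambda/2,\Lambda]$. The definitions of the norms give $\Theta\lesssim\Lambda^{-1}\le b^{3/2}\tau^{-1/4}=a\tau^{-1/4}$.

*Case 3: $\Lambda>b^{-2}$ and $\tau>\Lambda/8$.* By (12), $\Theta'\lesssim b\sqrt\tau$. Hence $\Theta\lesssim b\tau^{-1/2}\lesssim a\tau^{-1/4}$. ∎

For bounded functions $h$ and $w$, define the first and second differences
$$D_h=h(\hat{\mathcal L})-h(\mathcal L),\qquad Q_w=w(\hat{\mathcal L})^2-2w(\hat{\mathcal L})w(\mathcal L)+w(\mathcal L)^2.$$
Part (i) below is an analogue, for our random perturbation, of the theorem of Aleksandrov and Peller (2010) that Hölder functions are operator Hölder.

**Lemma 7.** *Let $v\in H^1$ be deterministic.*

*(i) If $|h|\le1$ and $|h(x)-h(y)|^2\le2A|x-y|$, then $\mathbb E\|D_hv\|^2\lesssim Aa\,\mathcal E(v)$.*

*(ii) If $|w|\le1$ and $w$ is $A$-Lipschitz, then $\mathbb E\|Q_wv\|_-^2\lesssim(Aa)^2\mathcal E(v)$.*

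*Proof.* Both operators annihilate constants. By the Poincaré inequality, it suffices to prove the bounds with $\|v\|_*^2$ in place of $\mathcal E(v)$. Both operators are uniformly bounded on $L^2$ and on $H^1$. Since $\mathbb P(\Omega^c)\lesssim a^2$, we may restrict to $\Omega$.

Neither operator changes if a constant is subtracted from $h$ or $w$. On a Whitney pair $(I,J)$ of length $\tau$, subtract the value at a point of $J$. Applying Lemma 6 to each term gives
$$[\![\,\|\hat\Pi_ID_h\Pi_Jv\|_-]\!]\lesssim a\min\{1,\sqrt{A\tau}\}\max\{\tau^{-1},\tau^{-1/4}\}\,\|\Pi_Jv\|_*,\tag{14}$$
$$[\![\,\|\hat\Pi_IQ_w\Pi_Jv\|_-]\!]\lesssim a\min\{1,A^2\tau^2\}\max\{\tau^{-1},\tau^{-1/4}\}\,\|\Pi_Jv\|_*.\tag{15}$$
Blocks of one length add in square, up to a constant, because each interval has at most three partners. Different lengths are added by the triangle inequality.

*Part (ii).* The matrix entry of $Q_w$ between eigenfunctions of $\hat{\mathcal L}$ and $\mathcal L$ with equal eigenvalues is zero. So the Whitney blocks account for all of $Q_wv$. The claim follows from (15), since
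$$\sum_{\tau\in2^{\mathbb Z}}\min\{1,A^2\tau^2\}\max\{\tau^{-1},\tau^{-1/4}\}\lesssim A.$$

*Part (i).* Let $I_0=[0,\Lambda_0)$, where $\Lambda_0\in[1/a,2/a)$ is a power of two. Boundedness on $L^2$ and $H^1$ gives
$$\|D_hv-\hat\Pi_{I_0}D_h\Pi_{I_0}v\|\lesssim\sqrt a\,\|v\|_*.$$
Partition $I_0\times I_0$ into Whitney squares of side $\tau\ge1$ and products $U\times U'$ of neighboring unit intervals. On $\operatorname{Ran}\hat\Pi_{I_0}$ we have $\|\cdot\|\lesssim a^{-1/2}\|\cdot\|_-$. By (14), squares of the first kind contribute $\lesssim\sqrt a\,\|v\|_*$.

Fix a square $U\times U'$ of the second kind. Let $\Lambda=\sup(U\cup U')$, and choose a dyadic $\tau_0\in(a\Lambda/2,a\Lambda]$, so that $\tau_0\le1$. Partition $U\times U'$ into Whitney squares with $\tau_0\le\tau<1$ and products of neighbors of length $\tau_0$. For the former, use (14) and $\|\cdot\|\lesssim\sqrt\Lambda\,\|\cdot\|_-$. For the latter, use that $h$ oscillates by $\mathcal O(\sqrt{A\tau_0})$. This gives
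$$[\![\,\|\hat\Pi_UD_h\Pi_{U'}v\|\,]\!]\lesssim\Big(\sum_{\tau\ge\tau_0}a\sqrt{\frac{A\Lambda}\tau}+\sqrt{\frac{A\tau_0}\Lambda}\Big)\|\Pi_{U'}v\|_*\lesssim\sqrt{Aa}\,\|\Pi_{U'}v\|_*.$$
Adding these blocks in square completes the proof. ∎

### C.3 The Error of the Network

Adding the filter errors layer by layer would give $L\sqrt{Aa}$. To obtain $\sqrt{LAa}$, we expand the squared error and charge its cross term to the energy that the filter removes.

*Proof of Theorem 5.* Put $\delta=Aa$. For a random $u$ and a deterministic $v$, define
$$\mathcal Q(u,v)=\mathbb E\|u-v\|^2+C_1L\delta\,\mathcal E(v),$$
where $C_1$ is chosen below. Let $u$ and $v$ be corresponding channels of the two networks, and put $g=u-v$. As in Section 2.1, $\hat{\mathcal E}(u)\lesssim1$ and $\mathcal E(v)\lesssim1$, uniformly over the layers. Hence $\|g\|_+\le\|g\|+C$.

For a filter $w$, let $p=\sqrt{1-w^2}$. Both $w$ and $p$ satisfy the hypothesis of Lemma 7(i). Direct expansion gives
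$$2w(\hat{\mathcal L})D_w=Q_w-p(\hat{\mathcal L})D_p-D_p\,p(\mathcal L).$$
Since $w(\hat{\mathcal L})u-w(\mathcal L)v=w(\hat{\mathcal L})g+D_wv$, we obtain
$$\begin{aligned}\|w(\hat{\mathcal L})u-w(\mathcal L)v\|^2={}&\|g\|^2+\|D_wv\|^2+\langle g,Q_wv\rangle-\langle g,D_p\,p(\mathcal L)v\rangle\\&-\|p(\hat{\mathcal L})g\|^2-\langle p(\hat{\mathcal L})g,D_pv\rangle.\end{aligned}$$
The second line is at most $\frac14\|D_pv\|^2$. The other two inner products satisfy
$$|\langle g,Q_wv\rangle|\le\frac{\|g\|^2}{2L}+\frac L2\|Q_wv\|_-^2+C\|Q_wv\|_-,$$
$$|\langle g,D_p\,p(\mathcal L)v\rangle|\le\frac{\|g\|^2}{2L}+\frac L2\|D_p\,p(\mathcal L)v\|^2.$$

Take expectations and apply Lemma 7 to the deterministic functions $v$ and $p(\mathcal L)v$. Using $L\delta\le2$, we find constants $C_1$ and $C_2$ such that
$$\mathbb E\|w(\hat{\mathcal L})u-w(\mathcal L)v\|^2\le\Big(1+\frac1L\Big)\mathbb E\|g\|^2+C_1L\delta\,\mathcal E(p(\mathcal L)v)+C_2\delta.$$
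Because $\mathcal E(p(\mathcal L)v)=\mathcal E(v)-\mathcal E(w(\mathcal L)v)$, this implies
$$\mathcal Q\big(w(\hat{\mathcal L})u,\,w(\mathcal L)v\big)\le(1+1/L)\,\mathcal Q(u,v)+C_2\delta.$$

The functional $\mathcal Q^{1/2}$ is a seminorm on pairs, so the combination in (2) does not increase its maximum over channels. Applying $\sigma$ to both arguments increases neither term of $\mathcal Q$. The maximum $\mathcal Q_\ell$ over the channels of layer $\ell$ therefore satisfies
$$\mathcal Q_{\ell+1}\le(1+1/L)\,\mathcal Q_\ell+C_2\delta.$$
Since $\mathcal Q_0\lesssim L\delta$, we conclude that $\mathcal Q_L\le e(\mathcal Q_0+C_2L\delta)\lesssim ALa$. ∎

## Appendix D: The Proof of Theorem 4

Project the data onto $\mathcal M$. This reveals points $x_i\in\mathcal M$, together with $\zeta(x_i)$ and the values of the pulled-back inputs at $x_i$.

Let $G=(I+d\zeta)^{\mathsf T}(I+d\zeta)$ be the pulled-back metric, which is uniformly positive by the reach condition. Put $\jmath=\sqrt{\det G}\big/\int\sqrt{\det G}$. The density $\rho$ of the $x_i$ is $\jmath$ times the pulled-back density, so it belongs to $\mathcal P$ after enlarging $\beta$. The operator on $\mathcal M_\zeta$ pulls back to the operator $\mathcal L$ of Appendix C with $\Gamma=\jmath^{1-q}G^{-1}$.

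Let $h=C(\log n/n)^{1/d}$. With probability $1-\mathcal O(1/n)$, the $x_i$ are $h$-dense in $\mathcal M$. For an $h$-dense set and small $h$, the sampling inequality of Wendland and Rieger (2005), applied in charts, states that
$$\|g\|_{C^1}\lesssim h^{s'-1}\|g\|_{C^{s'}}+h^{-1}\max_i|g(x_i)|.$$

Fix a sequence that is dense, in the uniform norm, among the admissible normal fields. Let $\hat\zeta$ be its first member that fits the observed values to within $h^{s'}$. Choose each $\hat f_j^{(0)}$ in the same way. Since $h^{s'-1}\lesssim n^{-1/2}\le a$, all these estimates are within $\mathcal O(a)$ of the truth in $C^1$, with probability $1-\mathcal O(1/n)$. They are always bounded in $C^1$.

Define $\hat\Gamma$ from $\hat\zeta$ as $\Gamma$ was defined from $\zeta$. The hypotheses of Theorem 5 then hold. The leave-one-out construction of Section 3 converts its conclusion into the bound at the sample points. ∎
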